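\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\dens}{\operatorname{dens}}

\title[Spectral atoms of sparse random uniform hypergraphs]{Atoms of the limiting spectral distribution of sparse random uniform hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 05C65; Secondary 05C50, 60B20}
\keywords{Random hypergraphs; Limiting spectral distribution; Atoms; Block graphs; Totally real algebraic integers}

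\begin{document}

\begin{abstract}
Adhikari and Parui showed that the spectral distribution of the $r$-set line graph of a random $k$-uniform hypergraph with mean $r$-set degree $\lambda$ converges weakly to a measure $\mu_{d,\lambda}$, where $d=\binom kr-1$. For Erd\H os--R\'enyi graphs ($d=1$), Salez proved that the atoms of the limit are all the totally real algebraic integers. We show that this refinement fails for every $k\ge3$, and we find what replaces it.

Let $d\ge 2$. A totally real algebraic integer $x$ is an atom of $\mu_{d,\lambda}$ if $x(x+1)^m\in d\,\Z[x]$ for some $m$. These numbers are exactly the eigenvalues of finite $d$-block trees. For every $\lambda$ there are no other atoms, apart from finitely many negative integers. Such exceptions never occur for $d=2$. For every $d\ge3$ they appear and then disappear as $\lambda$ grows, and the supremum of the $\lambda$ at which they occur is asymptotic to $(d^2/2\pi)^{1/3}$ as $d\to\infty$. We also show that the weak convergence can be improved to convergence in total variation if and only if $\lambda d\le1$.
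\end{abstract}

\maketitle

\section{Introduction}

The eigenvalue distribution of the Erd\H os--R\'enyi graph $\mathcal G(n,\lambda/n)$ converges to the expected spectral measure of the Poisson Galton--Watson tree \cite{KSV,BL}. No formula for this measure is known, but two theorems describe its fine structure. Salez \cite{S1} proved that every totally real algebraic integer is an eigenvalue of a finite tree. He deduced that these numbers are precisely the atoms of the limit, for every $\lambda$, which answered a question of Ben Arous. Bordenave, Sen and Vir\'ag \cite{BSV} proved that the limit has a continuous part if and only if $\lambda>1$.

The convergence theorem has since been extended to higher dimensions. Adhikari, Kumar and Saha \cite{AKS} treated the Linial--Meshulam complex. Adhikari and Parui \cite{AP} treated the $r$-set line graph of the random $k$-uniform hypergraph for all $1\le r<k$. The limit $\mu_{d,\lambda}$ is the expected spectral measure of a Galton--Watson tree of $(d+1)$-cliques, where $d=\binom kr-1$. It is shown in \cite{AKS} that for $d\ge2$ this measure is asymmetric, has unbounded support, and is purely atomic when $\lambda d\le1$. To our knowledge, its set of atoms has not been described for any $d\ge2$. The atoms matter for the finite hypergraphs because they are the eigenvalues whose multiplicity is proportional to the size of the matrix.

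In this article we determine how far the spectral theorem of \cite{AP} can be sharpened along these lines. Salez's theorem does not carry over: for instance, $\sqrt2$ is always an atom when $k=2$ and is never an atom when $k\ge3$. The reason is a congruence modulo $d$. In Theorem \ref{thm:finite} we show that it is the only new obstruction for finite trees of cliques. Our eigenvalues are those of the adjacency matrix; the tensor eigenvalues of hypertrees, studied in \cite{CC}, are a different notion.

For $d=1$ the finite trees already produce every totally real algebraic integer, so the infinite trees have no new atoms to add. For $d\ge2$ there is room for new atoms, and we have to decide whether eigenvectors of infinite support create them. Theorem \ref{thm:atoms} shows that, for every $\lambda$, they can do so only at finitely many negative integers. Theorem \ref{thm:exc} shows that this really happens for every $d\ge3$, but only in a bounded range of $\lambda$. Thus the set of atoms is not monotone in $\lambda$. Theorem \ref{thm:cont} shows that a continuous part is present when $\lambda d>1$, so that convergence in total variation fails there.

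Several ideas come from earlier work. The plan of proving that the values of a tree recursion form a group is from \cite{S1}. There the group is a field. Here it need not be one, and we study it through its real and $p$-adic closures. The decomposition of the support of an eigenspace into finite pieces is due to Salez \cite{S2} for adjacency operators of unimodular trees; see \cite{Ao,BGM} for periodic trees. We prove the version we need. The main new probabilistic step is a two-sided estimate for the number of pieces with exactly two boundary points. Theorem \ref{thm:cont} adapts the line ensemble method of \cite{BSV}.

Section \ref{sec:prelim} collects definitions and known facts, and Section \ref{sec:main} states the results. Theorem \ref{thm:finite} is proved in Section \ref{sec:finite}. Section \ref{sec:structure} describes the eigenvectors of the infinite tree. Theorems \ref{thm:atoms}, \ref{thm:exc} and \ref{thm:cont} are proved in Sections \ref{sec:atoms}, \ref{sec:exc} and \ref{sec:cont} respectively.

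\section{Preliminaries}\label{sec:prelim}

\subsection{Random hypergraphs and their line graphs}
In the random hypergraph $H_n\in H(n,k,p_n)$, the $k$-subsets of $[n]$ are hyperedges independently with probability $p_n$. For $1\le r\le k-1$, the vertices of the \emph{$r$-set line graph} $G_r(H_n)$ are the $N=\binom nr$ subsets of size $r$. The weight between two distinct $r$-sets is the number of hyperedges containing both. We write $A_n$ for the weighted adjacency matrix and $\mu_n$ for its empirical spectral measure.

\subsection{$d$-block trees}
A \emph{$d$-block tree} is a connected, locally finite graph $G$ all of whose blocks are cliques on $d+1$ vertices. A single vertex is allowed. We write $V$ for the vertex set and $\deg v$ for the number of \emph{blocks} containing $v$.

The \emph{nodes} of the \emph{incidence tree} $\T$ are the vertices and the blocks of $G$, and $v\sim e$ when the vertex $v$ lies in the block $e$. For $a\sim b$, the \emph{branch} $a\to b$ is the component of $a$ after the edge $ab$ is deleted from $\T$. It is a \emph{vertex branch} or a \emph{block branch} according to the type of $a$. Its \emph{children} are the branches $c\to a$ with $c\neq b$.

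In the \emph{$d$-block Galton--Watson tree} $(G,o)$, every vertex independently produces a Poisson$(\lambda)$ number of blocks, each with $d$ new vertices. Its law $\nu_{d,\lambda}$ is unimodular \cite{AKS}. Hence its adjacency operator $A$ is almost surely essentially self-adjoint \cite[Proposition 2.2]{B}. We denote by $\mu_{d,\lambda}$ the expected spectral measure of $A$ at $o$.

\begin{fact}[{\cite[Theorems 3.3 and 3.5]{AP}}]\label{f:AP}
Fix $k,r,\lambda$, let $d=\binom kr-1$, and suppose $\binom{n-r}{k-r}p_n=\lambda$. Almost surely, $G_r(H_n)$ has local weak limit $\nu_{d,\lambda}$ and $\mu_n$ converges weakly to $\mu_{d,\lambda}$.
\end{fact}

\begin{fact}[{\cite{ATV,B}; see \cite[Theorem 1]{S2}}]\label{f:KS}
If a sequence of finite graphs has a local weak limit, then the empirical spectral measures converge in Kolmogorov distance to the expected spectral measure of the limit.
\end{fact}

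\subsection{Density and dimension}\label{ss:dens}
An object attached to $G$ is \emph{invariant} if it is defined by a measurable rule that does not refer to the root. Consider an invariant family of finite pieces of $\T$, such as nodes, paths or subtrees. Let each piece distribute a unit mass over the vertices by an invariant rule. The \emph{density} $\dens(\cdot)$ of the family is the expected mass received by $o$. By the Mass-Transport Principle it does not depend on the rule, and double counting is valid for densities.

Vertices, blocks and edges of $\T$ have densities $1$, $\lambda/(d+1)$ and $\lambda$. A typical vertex receives a Poisson$(\lambda)$ number of independent block branches. By the Mecke formula, a typical block receives $d+1$ independent vertex branches, and the two branches at a typical edge are independent.

The \emph{dimension} of an invariant closed subspace $W\subseteq\ell^2(V)$ is $\dim W=\E\langle P_W\mathbf 1_o,\mathbf 1_o\rangle$, where $P_W$ is the orthogonal projection. In particular, $\mu_{d,\lambda}(\{x\})$ is the dimension of the eigenspace at $x$. We use two standard properties of dimension in the tracial von Neumann algebra of a unimodular network; see \cite[Section 5]{AL} and \cite{BSV}. They also hold in the presence of unimodular random marks.

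\begin{fact}\label{f:dim}
Let $W,W'$ be invariant closed subspaces. If $W\cap W'=\{0\}$, then $\dim\overline{W+W'}=\dim W+\dim W'$. If one imposes on $W$, invariantly, one finitely supported linear condition for each node of a set of density $\delta$, then the dimension drops by at most $\delta$.
\end{fact}

\subsection{Admissible numbers}
An algebraic integer is \emph{totally real} if all its conjugates are real.

\begin{df}
The set $\A_d$ consists of the totally real algebraic integers $x$ such that $x(x+1)^m\in d\,\Z[x]$ for some $m\ge0$. Equivalently, the minimal polynomial of $x$ divides some $X(X+1)^m$ in $(\Z/d\Z)[X]$.
\end{df}

\begin{exm}\label{ex}
The set $\A_1$ contains all totally real algebraic integers. An integer $x$ lies in $\A_d$ if and only if, for every prime power $p^j$ dividing $d$, either $p^j\mid x$ or $p\mid x+1$. Hence $0,-1\in\A_d$, $\Z\subset\A_2$, and $-2\notin\A_d$ for $d\ge3$. There is no prime modulo which $X^2-2$ equals $X(X+1)$ or $(X+1)^2$. So $\sqrt2\notin\A_d$ for all $d\ge2$, whereas $\sqrt3\in\A_2$.
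\end{exm}

\section{Main results}\label{sec:main}

The first result is deterministic. Its analogue for $d=1$ is the theorem of \cite{S1}.

\begin{thm}\label{thm:finite}
Let $d\ge2$. A real number is an eigenvalue of some finite $d$-block tree if and only if it belongs to $\A_d$.
\end{thm}

We call an atom of $\mu_{d,\lambda}$ \emph{exceptional} if it is not in $\A_d$, and we write $\X_{d,\lambda}$ for the set of exceptional atoms. By Theorem \ref{thm:finite}, an exceptional atom has no finitely supported eigenvector.

\begin{thm}\label{thm:atoms}
Let $d\ge2$ and $\lambda>0$. Every element of $\A_d$ is an atom of $\mu_{d,\lambda}$, and $\X_{d,\lambda}$ is a finite subset of $\{-2,-3,\dots\}$. If $d=2$ or $\lambda d\le1$, then the set of atoms is exactly $\A_d$.
\end{thm}

The exceptions cannot be removed from this statement for any $d\ge3$.

\begin{thm}\label{thm:exc}
Let $d\ge3$.
\begin{enumerate}[label=(\roman*)]
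\item If $d\lambda e^{-\lambda}>1$, in particular if $\lambda=1$, then $-2\in\X_{d,\lambda}$.
\item The number $\lambda^*(d)=\sup\{\lambda:\X_{d,\lambda}\ne\emptyset\}$ is finite, and
\[
\lambda^*(d)=(1+o(1))\Big(\frac{d^2}{2\pi}\Big)^{1/3}\quad\text{as }d\to\infty.
\]
\end{enumerate}
\end{thm}

We do not determine the finite set $\X_{d,\lambda}$ exactly when $d\ge3$ and $1/d<\lambda\le\lambda^*(d)$. The next result is the converse of \cite[Theorem 12]{AKS}.

\begin{thm}\label{thm:cont}
If $d\ge2$ and $\lambda d>1$, then $\mu_{d,\lambda}$ has a nonzero continuous part.
\end{thm}

We now return to finite hypergraphs.

\begin{assumption}\label{as}
The parameters $k\ge3$, $1\le r\le k-1$ and $\lambda>0$ are fixed, $\binom{n-r}{k-r}p_n=\lambda$, and $d=\binom kr-1$.
\end{assumption}

\begin{cor}
Under Assumption \ref{as}, the following hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item The multiplicity of $x$ in $A_n$ is $\Theta(N)$ for every $x\in\A_d\cup\X_{d,\lambda}$, and it is $o(N)$ for every other real $x$.
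\item The total variation distance between $\mu_n$ and $\mu_{d,\lambda}$ tends to $0$ if $\lambda d\le1$, and to a positive constant if $\lambda d>1$.
\end{enumerate}
\end{cor}

\begin{proof}
By Fact \ref{f:AP}, only $o(N)$ rows of $A_n$ contain an entry larger than $1$. Replacing these entries by $1$ is a perturbation of rank $o(N)$. So Fact \ref{f:KS} gives $\mu_n(\{x\})\to\mu_{d,\lambda}(\{x\})$ for all $x$, and (i) follows from Theorem \ref{thm:atoms}. The distance in (ii) equals $1-\sum_x\min\{\mu_n(\{x\}),\mu_{d,\lambda}(\{x\})\}$. By dominated convergence it tends to the mass of the continuous part. This mass is zero if $\lambda d\le1$, since $G$ is then finite. Otherwise it is positive by Theorem \ref{thm:cont}.
\end{proof}

The unsigned adjacency matrix of the Linial--Meshulam complex $Y_d(n,p_n)$ with $np_n\to\lambda$ has limiting spectral measure $\mu_{d,\lambda}$ \cite{AKS}. In dimension two, Theorem \ref{thm:atoms} therefore takes the following form.

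\begin{cor}
Let $np_n\to\lambda>0$. The atoms of the limiting spectral measure of the unsigned adjacency matrix of $Y_2(n,p_n)$ are exactly the totally real algebraic integers whose minimal polynomial has the form $(X+1)^j$ or $X(X+1)^j$ modulo $2$.
\end{cor}

\section{Eigenvalues of finite $d$-block trees}\label{sec:finite}

In this section we prove Theorem \ref{thm:finite}. Write $\Phi_T$ for the characteristic polynomial of a graph $T$. Fix $d\ge 2$ and a totally real algebraic integer $x$ that is \emph{not} an eigenvalue of any finite $d$-block tree. Put
\[
K=\Q(x),\qquad u=x+1,\qquad w=x+1-d .
\]

Let $(T,o)$ be a finite rooted $d$-block tree. Glue two copies of $T$ at their roots and consider the antisymmetric vectors. This shows that $\Phi_{T-o}(x)\ne0$. So we can define
\[
f_T=x-\frac{\Phi_T(x)}{\Phi_{T-o}(x)}=\mathbf b^{\top}(x-A_{T-o})^{-1}\mathbf b\in K,
\]
where $\mathbf b$ is the indicator of the neighbours of $o$. Next attach copies of $T$ at two vertices of a single block. The antisymmetric vectors now show that $\Phi_T(x)+\Phi_{T-o}(x)\ne0$, that is, $f_T\ne u$.

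Let $F$ be the set of all the values $f_T$. Then $0\in F$ and $x\notin F$. Gluing at the root shows that $F$ is closed under addition. Suppose that $o$ lies in a single block, whose other vertices carry trees $(T_i,o_i)$ with values $f_1,\dots,f_d$. The Schur complement of $x-A_{T-o}$ onto $\{o_1,\dots,o_d\}$ is $\operatorname{diag}(u-f_i)-\mathbf 1\mathbf 1^\top$, and it is invertible. Hence $s=\sum_i(u-f_i)^{-1}\ne1$ and $f_T=s/(1-s)$.

We apply this to $(f,\dots,f)$ and to $(f,0,\dots,0)$. We find that $u,w\ne0$ and that, for all $f\in F$,
\begin{equation}\label{eq:maps}
\chi(f):=\frac d{w-f}\in F,\qquad \frac dw+\sigma(f)\in F,
\end{equation}
where
\[
\sigma(f)=\frac f{w^2-cf},\qquad c=\frac{w(w+1)}u .
\]
None of these denominators vanishes on $F$. The theorem rests on two propositions.

\begin{prop}[Real places]\label{p:real}
The set $F$ is a subgroup of $(K,+)$, and every element of $K$ has a positive integer multiple in $F$.
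\end{prop}

\begin{prop}[Finite places]\label{p:padic}
If $x\in\A_d$, then for every prime $p$ there is an integer $j$ prime to $p$ with $jx\in F$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Suppose that $x\in\A_d$ is not an eigenvalue of a finite $d$-block tree. By the two propositions, $\{j\in\Z:jx\in F\}$ is an ideal contained in no $p\Z$. So $x\in F$, a contradiction.

For the other direction, let $T'$ be obtained from $T$ by attaching a new block at $v$. A Schur complement gives
\[
\Phi_{T'}=(X+1)^{d-1}\big((X+1-d)\Phi_T-d\,\Phi_{T-v}\big)\equiv(X+1)^d\,\Phi_T\pmod d .
\]
By induction, $\Phi_T\equiv X(X+1)^{|V(T)|-1}\pmod d$ for every finite $d$-block tree $T$. Hence all roots of $\Phi_T$ lie in $\A_d$.
\end{proof}

\subsection{Real places}

\begin{proof}[Proof of Proposition \ref{p:real}]
Identify $K\otimes\R$ with $\R^m$ through the $m$ real embeddings of $K$. The coordinates $w_1,\dots,w_m$ of $w$ are distinct and nonzero. The closure $\overline F$ is closed under addition. It is also stable under the two maps in \eqref{eq:maps}, at every point where no coordinate of the denominator vanishes.

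For $t>0$ we have
\[
\lfloor tj\rfloor\,\chi(jd/w)=\frac{\lfloor tj\rfloor\,dw}{w^2-jd}\longrightarrow-tw\qquad(j\to\infty).
\]
So $-tw\in\overline F$, and then $\chi(-tw)=d/((1+t)w)\in\overline F$. By addition,
\[
f_{s,t}:=s/w-tw\in\overline F\qquad\text{for all }s,t>0 .
\]

We claim that the closed convex cone generated by $F$ is $\R^m$. If $w=-1$, then $m=1$ and $f_{s,t}$ takes both signs. Otherwise, the $i$-th coordinate of $\sigma(f_{s,t})$ has a simple pole along the line
\[
s=w_i^2\Big(t+\frac{w_i+d}{w_i+1}\Big)
\]
and is continuous elsewhere. Each of these lines meets the open quadrant in a ray. The lines are distinct, because $w\mapsto(w+d)/(w+1)$ is injective for $d\ge2$. Choose a point of the quadrant that lies on the $i$-th line only, and approach it from either side. The $i$-th coordinate of $d/w+\sigma(f_{s,t})\in\overline F$ tends to $+\infty$ or to $-\infty$, according to the side, while the other coordinates stay bounded. So the cone contains the whole $i$-th axis, which proves the claim.

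A dense convex subset of $\R^m$ is all of $\R^m$. By Carath\'eodory's theorem, every $\xi\in K$ is therefore a nonnegative combination of linearly independent elements of $F$. The coefficients are rational by independence. So a positive multiple of $\xi$ lies in $F$. Finally, if $f\in F$, choose $j\ge1$ with $-jf\in F$. Then $-f=-jf+(j-1)f\in F$.
\end{proof}

\subsection{Finite places}

\begin{proof}[Proof of Proposition \ref{p:padic}]
The ring $R=K\otimes\Q_p$ is a finite product of local fields, which we call coordinates. Let $M$ be the closure of $F$ in $R$. By Proposition \ref{p:real}, $F\supseteq j_0\Z[x]$ for some $j_0\ge1$. So $M$ is an open and closed $\Z_p$-submodule. Since $d/w=\chi(0)\in F$, the set $M$ is stable under $\chi$ and $\sigma$ wherever their denominators are invertible.

It suffices to prove $x\in M$. Indeed, some $f\in F$ then satisfies $x-f\in K\cap(j_0\Z[x]\otimes\Z_p)$. Hence $j(x-f)\in j_0\Z[x]\subseteq F$ for some $j$ prime to $p$.

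\smallskip
\emph{Case 1: $p\nmid d$.} The matrix $g=\left(\begin{smallmatrix}0&d\\-1&w\end{smallmatrix}\right)$ of the M\"obius map $\chi$ lies in the profinite group $GL_2(\Z[x]\otimes\Z_p)$. So $g^{j!}$ tends to the identity. For nonzero $f\in F$, the iterates $\chi^{j!-1}(f)\in F$ therefore converge to $\chi^{-1}(f)=w-d/f$. By continuity, $w-d/f\in M$ for every invertible $f\in M$. As $M$ is a neighbourhood of $0$, it contains every element whose coordinates are all large enough. Every element of $R$ is a difference of two such elements. Hence $M=R$.

\smallskip
\emph{Case 2: $p\mid d$.} Modulo $p$, the minimal polynomial of $x$ has the form $(X+1)^i$ or $X(X+1)^i$. By Hensel's lemma, $R=R_1\times R_0$, where $|u|<1$ in every coordinate of $R_1$, and either $R_0=0$, or $R_0=\Q_p$ and $|x|<1$ there. In $R_1$ we have $0<|w|<1$. For $\xi\in R_1\times\{0\}$ put $\xi_0=\xi$ and
\[
\xi_j=\frac{w^{2j}\xi}{1+c\,\xi\,(1+w^2+\dots+w^{2j-2})}\qquad(j\ge1).
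\]
After excluding countably many values in each coordinate of $\xi$ in $R_1$, these denominators and their limit are invertible. Then $\xi_j\to0$, so $\xi_j\in M$ for large $j$. Also $w^2-c\xi_j$ is invertible and $\sigma(\xi_j)=\xi_{j-1}$. Hence $\xi\in M$. Since $M$ is closed, it contains $R_1\times\{0\}$.

If $R_0=0$ we are done. Otherwise $u$ and $w$ are units of $\Z_p\subset R_0$. The condition $x\in\A_d$ then gives $x\in d\Z_p=(d/w)\Z_p$ in that coordinate. Therefore $x\in\Z_p\cdot(d/w)+R_1\times\{0\}\subseteq M$.
\end{proof}

\section{Eigenvectors of the $d$-block Galton--Watson tree}\label{sec:structure}

This section carries the decomposition of \cite{S2} over to the incidence tree. Fix $x\in\R$. We extend a function $\psi:V\to\R$ to blocks by $\psi(e)=\sum_{v\in e}\psi(v)$. Then $A\psi=x\psi$ becomes one equation at each node of $\T$:
\begin{equation}\label{eq:node}
\sum_{v\sim e}\psi(v)=\psi(e)\ \text{ at a block }e,\qquad
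\sum_{e\sim v}\psi(e)=(x+\deg v)\psi(v)\ \text{ at a vertex }v .
\end{equation}
Norms are always taken over vertices only. By essential self-adjointness, the eigenspace at $x$ consists of all square-summable solutions of \eqref{eq:node}.

Let $S$ be the set of nodes at which some eigenvector is nonzero. By unimodularity, $x$ is an atom if and only if $S\ne\emptyset$ with positive probability. Let $\mathcal C$ be the set of components of $S$ in $\T$, and let $\partial$ denote the outer boundary in $\T$.

A \emph{solution on the branch} $a\to b$ is a square-summable function, defined on the branch and at $b$, that satisfies \eqref{eq:node} at every node of the branch. The branch is \emph{resonant} if it has a solution with $\psi(a)\ne0=\psi(b)$. It is \emph{blocking} if it has a resonant child. Both properties depend only on the branch. Let $\rho(b)$ be the number of resonant branches $a\to b$.

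\begin{prop}\label{p:structure}
Almost surely, (i) and (ii) below hold. Moreover, (iii) holds.
\begin{enumerate}[label=(\roman*)]
\item We have $\rho=0$ on $S$ and $\partial S=\{\rho\ge2\}$. A neighbour $a$ of $b\in\partial S$ lies in $S$ if and only if $a\to b$ is resonant.
\item Every $C\in\mathcal C$ is finite and contains a vertex. The restrictions of the eigenvectors to $C$ are the multiples of one nowhere vanishing function $\psi_C$.
\item $\mu_{d,\lambda}(\{x\})+\dens(\partial S)\le\dens(\mathcal C)$.
\end{enumerate}
\end{prop}

We need the following Wronskian identity.

\begin{lem}\label{l:wr}
Almost surely, any two solutions on a branch $a\to b$ satisfy $\psi(a)\psi'(b)=\psi(b)\psi'(a)$. Consequently, all solutions vanish at $b$ if the branch is resonant, and all solutions vanish at $a$ if it is blocking.
\end{lem}

\begin{proof}
Let $\phi,\phi'$ be the restrictions of $\psi,\psi'$ to the vertices of the branch, extended by zero. Then $(A-x)\phi$ and $(A-x)\phi'$ are finitely supported. So $\phi,\phi'$ lie in the domain of the self-adjoint operator $A^*$. From \eqref{eq:node},
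\[
\langle(A-x)\phi,\phi'\rangle=
\begin{cases}(\psi(a)-\psi(b))\,\psi'(a)&\text{if $a$ is a vertex},\\
\psi(b)\,(\psi'(b)-\psi'(a))&\text{if $a$ is a block}.\end{cases}
\]
The symmetry of $A^*$ gives the identity, and the claim about resonant branches follows. If $a\to b$ has a resonant child $c\to a$, take its resonant solution, extend it by zero, and put $\psi(b)=-\psi(c)$. This is a solution with $\psi(a)=0\ne\psi(b)$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:structure}]
(i) By Lemma \ref{l:wr}, $\rho=0$ on $S$. Two resonant solutions on $a\to b$ and $a'\to b$, scaled so that $\psi(a)=-\psi(a')$, combine to an eigenvector. So $a,a'\in S$ and $b\in\partial S$. Conversely, let $b\notin S$, and let an eigenvector be nonzero at $a\sim b$. Then $a\to b$ is resonant, and the equation at $b$ supplies a second such neighbour.

(ii) Let $a\sim b$ be nodes of $S$. By Lemma \ref{l:wr}, the pairs $(\psi(a),\psi(b))$ form a line, and this line is not a coordinate axis. This gives $\psi_C$. The equation at a block shows that $C$ contains a vertex. Let every vertex of $C$ send mass $\psi_C(v)^2/\|\psi_C\|^2$ to each vertex $v\in C$. The mass sent is $1$, so the mass received is almost surely finite. Hence $C$ has finitely many vertices and is finite.

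(iii) For a resonant branch, let $m_{a\to b}\in(0,d]$ be the supremum of $\psi(a)^2/\|\psi\|^2$ over its nonzero solutions with $\psi(b)=0$. Let each $b\in\partial S$ divide a unit mass among its neighbours $a\in S$ in proportion to $m_{a\to b}$.

Fix $C\in\mathcal C$. For $b\in\partial C$, let $a_b$ be its neighbour in $C$ and put
\[
M_b=\sum_{a\sim b,\ a\in S\setminus C}m_{a\to b}>0,\qquad t_b=\frac{\psi_C(a_b)^2}{M_b},\qquad t=\|\psi_C\|^2+\sum_{b\in\partial C}t_b .
\]
Consider an eigenvector equal to $\psi_C$ on $C$. By the equation at $b$ and the Cauchy--Schwarz inequality, its squared norm on the branch $b\to a_b$ is at least $t_b$. So its total squared norm is at least $t$. The projection $\Pi$ onto the eigenspace satisfies $\Pi_{vv}=\sup_\psi\psi(v)^2/\|\psi\|^2$. Hence the sum of $\Pi_{vv}$ over the vertices of $C$ is at most $\|\psi_C\|^2/t$.

Every resonant solution on $a_b\to b$ extends to an eigenvector. The same estimate therefore gives $m_{a_b\to b}\le\psi_C(a_b)^2/(t-t_b)=M_bt_b/(t-t_b)$. So $b$ sends at most $t_b/t$ to $C$. The mass received by $C$ and the sum of $\Pi_{vv}$ over $C$ thus add up to at most $1$. Taking densities proves (iii).
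\end{proof}

From now on, the index $1$ refers to vertices and the index $2$ to blocks. Let $\alpha_i$ and $\beta_i$ be the probabilities that a branch of type $i$ is resonant and blocking, respectively. Define $y=\lambda\alpha_2$ and $z=-d\log(1-\alpha_1)$. Then
\begin{equation}\label{eq:laws}
\beta_1=1-e^{-y},\quad\beta_2=1-e^{-z},\quad\rho_1\sim\operatorname{Poisson}(y),\quad\rho_2\sim\operatorname{Binomial}(d+1,\alpha_1),
\end{equation}
where $\rho_i$ is the value of $\rho$ at a typical node of type $i$. If $x$ is an atom, Proposition \ref{p:structure} gives
\begin{equation}\label{eq:index}
\P(\rho_1\ge2)+\frac\lambda{d+1}\P(\rho_2\ge2)<\dens(\mathcal C)\le\P(o\in S).
\end{equation}

\section{Atoms of the limiting spectral measure}\label{sec:atoms}

In this section we prove Theorem \ref{thm:atoms}. Let $d\ge2$ and let $x$ be an exceptional atom.

\begin{lem}\label{l:two}
No finite branch is resonant, and every $C\in\mathcal C$ has $|\partial C|\ge2$. In particular, resonant and blocking branches are infinite, and $\lambda d>1$.
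\end{lem}

\begin{proof}
Suppose that $a\to b$ is finite and resonant. Attach two copies of it to $b$, and add $d-1$ bare vertices if $b$ is a block. This gives a finite $d$-block tree with eigenvalue $x$, contrary to Theorem \ref{thm:finite}. If $\partial C=\emptyset$, then $G$ itself is such a tree. If $\partial C=\{b\}$, then $C$ is a finite resonant branch.
\end{proof}

Let $q\in(0,1)$ be the probability that a vertex branch is finite, so that $q=e^{-\lambda(1-q^d)}$. Define $\tau>0$ by $q^d=e^{-2\tau}$. Put $h(t)=t/\sinh t$ and $h(0)=1$. The equation for $q$ gives
\begin{equation}\label{eq:param}
\Lambda:=\lambda d=h(\tau)e^{\tau}\ge1+\tau,\qquad\Lambda_*:=\lambda dq^d=h(\tau)e^{-\tau}<1,\qquad\Lambda-\Lambda_*=2\tau .
\end{equation}
By Lemma \ref{l:two}, $\alpha_2\le1-q^d$. By \eqref{eq:index}, $\P(\rho_1=2)\le\P(\rho_1=0)$. Therefore
\begin{equation}\label{eq:y}
y\le2\tau/d\qquad\text{and}\qquad y\le\sqrt2 .
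\end{equation}

Let $c_j$ be the density of the components with $|\partial C|=j$, and put
\[
Q=h(y)^2\beta_1^2+\frac\lambda d\,h(z)^2\beta_2^2 .
\]
We estimate $c_2$ from both sides under the condition
\begin{equation}\label{eq:z}
z\le\sqrt2\qquad\text{and}\qquad\Big(1-\frac1{2d}\Big)z\le\tau .
\end{equation}

\begin{prop}[Lower bound]\label{p:lower}
If \eqref{eq:z} holds, then $2c_2>Q$.
\end{prop}

\begin{prop}[Upper bound]\label{p:upper}
If \eqref{eq:z} holds and $x\ne-2$, then $2c_2\le Q$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:atoms}]
Every finite $d$-block tree occurs with positive probability, with any choice of root. So every element of $\A_d$ is an atom by Theorem \ref{thm:finite}. By the two propositions, no exceptional atom $x\ne-2$ satisfies \eqref{eq:z}.

Suppose that $x$ is exceptional and is not a negative integer. Since $0\in\A_d$, we have $x+\deg v\ne0$ for every $v$. By \eqref{eq:node}, no component is a single vertex. So each component contains a block, and $\rho=0$ there. Thus \eqref{eq:index} gives $\P(\rho_2=2)\le\P(\rho_2=0)$, that is, $\binom{d+1}2(e^{z/d}-1)^2\le1$. Hence $z\le\sqrt2$.

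Next consider a vertex branch that has at least one child and only blocking children. It is infinite. By Lemma \ref{l:wr} and \eqref{eq:node} it is not resonant. Finite branches are not resonant either. With $\omega=e^{-\lambda}/q=e^{-\Lambda_*/d}\in[1-1/d,1]$, convexity gives
\[
e^{-z/d}=1-\alpha_1\ge q+e^{-\lambda}(e^{\lambda\beta_2}-1)\ge q\,e^{\omega\lambda\beta_2}.
\]
This says that $2\tau\ge z+\omega\Lambda(1-e^{-z})$. In particular $z\le2\tau$. Since $\Lambda(1-e^{-2\tau})=2\tau$, concavity gives $\Lambda(1-e^{-z})\ge z$. So $2\tau\ge(2-1/d)z$, and \eqref{eq:z} holds. This contradiction, together with $-1\in\A_d$, proves $\X_{d,\lambda}\subseteq\{-2,-3,\dots\}$.

Now let $x=-j$ be exceptional. For every component $C$, \eqref{eq:node} gives
\[
\sum_{v\in C}(\deg v-j)\psi_C(v)^2=\sum_{e\in C}\psi_C(e)^2\ge0 .
\]
So $C$ contains a vertex with $\deg v\ge j$, and $\dens(\mathcal C)\le\P(\deg o\ge j)$. By \eqref{eq:index}, $z$ is arbitrarily small if $j$ is large, while $\tau$ does not depend on $j$. Then \eqref{eq:z} holds again. Hence $\X_{d,\lambda}$ is finite. The last assertion of the theorem follows from $\Z\subset\A_2$ and Lemma \ref{l:two}.
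\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition \ref{p:lower}]
By Lemma \ref{l:two}, $3\dens(\mathcal C)\le c_2+\sum_jjc_j$. The sum is the density of edges between $S$ and $\partial S$, and each $b\in\partial S$ lies on $\rho(b)$ of them. So \eqref{eq:index} gives
\begin{equation}\label{eq:c2}
c_2>\E[3-\rho_1;\,\rho_1\ge2]+\frac\lambda{d+1}\E[3-\rho_2;\,\rho_2\ge2].
\end{equation}
Let $(\rho,t)$ be $(\rho_1,y)$ or $(\rho_2,z)$, so that $t\le\sqrt2$. For $j\ge2$ we have $\P(\rho=j)\le\P(\rho=2)\cdot2t^{j-2}/j!$. In the binomial case this follows from
\[
(d-1)\frac{\alpha_1}{1-\alpha_1}=(d-1)(e^{z/d}-1)\le\frac{(d-1)z}{d-z/2}\le z .
\]
Comparing consecutive terms gives
\[
\sum_{j\ge4}\frac{2(j-3)t^{j-2}}{j!}\le\frac{t^2}{12}\Big(1+\frac{2t/5}{1-t/4}\Big)\le\frac{t^2}6\le\frac{t^2}{4+t^2}\le\tanh^2\frac t2 .
\]
Therefore $\E[3-\rho;\,\rho\ge2]\ge\P(\rho=2)/\cosh^2(t/2)$. Further,
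\[
2\P(\rho_1=2)=y^2e^{-y},\qquad\frac{2\lambda}{d+1}\P(\rho_2=2)=4\lambda d\sinh^2\Big(\frac z{2d}\Big)e^{-z}\ge\frac\lambda dz^2e^{-z}.
\]
Since $t^2e^{-t}/\cosh^2(t/2)=h(t)^2(1-e^{-t})^2$, the claim follows from \eqref{eq:c2} and \eqref{eq:laws}.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Proposition \ref{p:upper}]
Consider an oriented path $a_0,a_1,\dots,a_{\ell+1}$ in $\T$ with $\ell\ge1$. Its \emph{side branches} are the branches $b\to a_i$ with $1\le i\le\ell$ and $b$ off the path. Suppose that they are all finite.

A side branch $b\to a_i$ has exactly one solution with a given value at $a_i$. Indeed, the linear system is square. If the homogeneous system had a nonzero solution, a node of its support nearest to $a_i$ would start a finite resonant branch. Consequently, the initial values $\psi(a_0)=0$, $\psi(a_1)=1$ and the equations \eqref{eq:node} determine $\psi(a_{i+1})$ from the side branches at $a_1,\dots,a_i$.

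Call the path \emph{matched} if its side branches are finite and $\ell$ is the first index $i\ge1$ with $\psi(a_{i+1})=0$. This property is preserved when the path is reversed. By Proposition \ref{p:structure}, a component with two boundary nodes gives two oriented matched paths between these nodes. For these paths, both end branches $a_0\to a_1$ and $a_{\ell+1}\to a_\ell$ are blocking.

Let $\kappa_{ij}$ be the density of matched paths from a node of type $i$ to a node of type $j$. Then $\kappa_{12}=\kappa_{21}$. The two end branches and the side branches of a typical path are independent, so
\begin{equation}\label{eq:form}
2c_2\le\kappa_{11}\beta_1^2+2\kappa_{12}\beta_1\beta_2+\kappa_{22}\beta_2^2 .
\end{equation}

\emph{Step 1: counting paths.} We count paths with finite side branches by the Mecke formula. The first edge contributes a factor $\lambda$. Each interior vertex contributes $\lambda q$, and each interior block contributes $dq^{d-1}$. The product of the last two factors is $\Lambda_*$.

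Take an infinite path that starts at a node of type $i$, with independent side branches conditioned to be finite. Let $\pi_i(\ell)$ be the probability that $\ell$ is the first index with $\psi(a_{\ell+1})=0$. Then $\sum_\ell\pi_i(\ell)\le1$ and
\begin{gather*}
\kappa_{11}=k_1\sum_{j\ge0}\Lambda_*^j\pi_1(2j+1),\qquad\kappa_{22}=k_2\sum_{j\ge0}\Lambda_*^{j-1}\pi_2(2j+1),\\
\kappa_{12}=\lambda\sum_{j\ge1}\Lambda_*^j\pi_1(2j)=\lambda\sum_{j\ge1}\Lambda_*^j\pi_2(2j),
\end{gather*}
where, by \eqref{eq:param},
\[
k_1=\Lambda q^{d-1}=h(\tau)e^{-\tau(1-2/d)},\qquad k_2=\lambda^2q\Lambda_*=\frac\lambda d\,h(\tau)^2e^{-2\tau/d}.
\]
Note that $k_1k_2=(\lambda\Lambda_*)^2$. Put $\theta=\kappa_{12}/(\lambda\Lambda_*)$. Both $\pi_1$ and $\pi_2$ give mass at least $\theta$ to the even integers. So they give mass at most $1-\theta$ to the odd integers.

\emph{Step 2: the shortest paths.} If $a_1$ is a vertex without side branches, then $\psi(a_2)=x+2\ne0$. The conditioned number of side branches at a vertex is Poisson with mean $\lambda q^d$. Hence $\pi_2(1)\le\Lambda_*/d$, and
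\[
\kappa_{22}\le k_2\Big(1-\theta+\frac{1-\Lambda_*}d\Big).
\]
If $d=2$, then $\pi_1(1)=0$. Indeed, if $\psi$ vanishes at two vertices of the block $a_1$, then $\psi(v)=\psi(a_1)=1$ at the third vertex $v$. So $\psi$ is an eigenvector of the finite $2$-block tree hanging from $v$, which is impossible.

Put $\eta=h(\tau)\ge\Lambda_*$ if $d=2$, and $\eta=1$ if $d\ge3$. In both cases $\kappa_{11}\le(1-\theta)\eta k_1$. We also have
\[
2\kappa_{12}\beta_1\beta_2\le\theta\big(\eta k_1\beta_1^2+\eta^{-1}k_2\beta_2^2\big).
\]
By \eqref{eq:param}, $1+(1-\Lambda_*)/d\le e^{\tau/d}$. Since $\eta\le1$, \eqref{eq:form} becomes
\begin{equation}\label{eq:final}
2c_2\le\eta k_1\,\beta_1^2+\frac\lambda d\,\eta^{-1}h(\tau)^2e^{-\tau/d}\,\beta_2^2 .
\end{equation}

\emph{Step 3: comparison with $Q$.} The function $g=-\log h$ satisfies $0\le g'(t)=\coth t-1/t\le t/3$. For the first coefficient we use \eqref{eq:y}. If $d=2$, then $\eta k_1=h(\tau)^2\le h(y)^2$. If $d\ge3$, then
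\[
k_1\le e^{-(d-2)y/2}\le e^{-y^2/3}\le h(y)^2 .
\]
It remains to show that $\eta^{-1}h(\tau)^2e^{-\tau/d}\le h(z)^2$. The left side decreases in $\tau$. By \eqref{eq:z} we may therefore replace $\tau$ by $\tau_0=(1-\frac1{2d})z$. If $d\ge3$, the required inequality is
\[
2g(z)-2g(\tau_0)\le\frac{z^2}{3d}\le\frac{\tau_0}d .
\]
If $d=2$, it is
\[
2g(z)-g(\tau_0)\le\frac{2z^2-\tau_0^2}6=\frac{23}{96}z^2\le\frac38z=\frac{\tau_0}2 .
\]
Both hold because $z\le\sqrt2$. So the right side of \eqref{eq:final} is at most $Q$.
\end{proof}

\section{Exceptional atoms}\label{sec:exc}

Theorem \ref{thm:exc} follows from the next two propositions.

\begin{prop}[Existence]\label{p:exist}
Let $d\ge2$. If $d\lambda e^{-\lambda}>1$, then $-2$ is an atom of $\mu_{d,\lambda}$. For all $\lambda>0$ and all integers $j\ge1$,
\[
\mu_{d,\lambda}(\{-j\})\ge e^{-\lambda}\frac{\lambda^j}{j!}-\frac\lambda{d+1}.
\]
\end{prop}

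\begin{prop}[Disappearance]\label{p:vanish}
For every $\varepsilon>0$ there is $\lambda_0$ such that $\X_{d,\lambda}=\emptyset$ whenever $d\ge2$, $\lambda\ge\lambda_0$ and $2\pi\lambda^3\ge(1+\varepsilon)(d+1)^2$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:exc}]
Part (i) follows from Proposition \ref{p:exist} and Example \ref{ex}. Proposition \ref{p:vanish} gives the finiteness of $\lambda^*(d)$ and the asymptotic upper bound.

Every $d\ge3$ is divisible by $4$ or by an odd prime. By Example \ref{ex}, one of any four consecutive integers lies outside $\A_d$. Fix $\varepsilon\in(0,1)$, choose $j=(1-\varepsilon)(d^2/2\pi)^{1/3}+O(1)$ with $-j\notin\A_d$, and take $\lambda=j$. By Stirling's formula, $e^{-j}j^j/j!>j/(d+1)$ for large $d$. So $-j\in\X_{d,j}$ and $\lambda^*(d)\ge j$.
\end{proof}

\subsection{Existence}
The eigenvectors below have zero sum on every block. This is the classical mechanism behind the eigenvalue $-2$ of line graphs \cite{D}.

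\begin{proof}[Proof of Proposition \ref{p:exist}]
By \eqref{eq:node}, a vector supported on $\{v:\deg v=j\}$ with zero sum on every block lies in the eigenspace at $-j$. So the displayed bound follows from Fact \ref{f:dim}.

Now let $x=-2$, and condition on a vertex branch $v_0\to e$ having $\deg v_0=2$. The vertices that can be reached from $v_0$ in this branch through vertices with $\deg v=2$, and that also have $\deg v=2$, form a Galton--Watson process. Its offspring law is Binomial$(d,\lambda e^{-\lambda})$, with mean $m>1$. For such a vertex $v$, let $|v|$ be its generation and $Z_v$ the martingale limit of its descendants. Put $\psi(v)=(-m)^{-|v|}Z_v$, and put $\psi=0$ at all other nodes.

Since $mZ_v$ is the sum of the limits of the offspring of $v$, the equations \eqref{eq:node} hold on the branch. Also $\E\|\psi\|^2=\E[Z_{v_0}^2]\sum_im^{-i}<\infty$ and $\P(Z_{v_0}>0)>0$. Thus $\alpha_1>0$. By Proposition \ref{p:structure}(i), $S\ne\emptyset$ with positive probability.
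\end{proof}

\subsection{Disappearance}

\begin{proof}[Proof of Proposition \ref{p:vanish}]
Suppose that $x\in\X_{d,\lambda}$, where $\lambda$ is large in terms of $\varepsilon$.

\emph{Step 1: a priori bounds.} Condition on the branches $e\to o$ that are not blocking. Consider an eigenvector with $\psi(o)=1$. By Lemma \ref{l:wr}, $\psi(e)$ is determined by the branch $e\to o$, and it is zero if that branch is blocking. So the equation at $o$ can hold for at most one value of the number of blocking branches. This number is an independent Poisson$(\lambda\beta_2)$ variable. Also $\P(\rho_2\le1)=(1+d\alpha_1)e^{-z}\le(1+z)e^{-z}$. So \eqref{eq:index} gives
\[
\frac\lambda{d+1}\big(1-(1+z)e^{-z}\big)\le\max_j\P\big(\operatorname{Poisson}(\lambda(1-e^{-z}))=j\big).
\]
As $z,\lambda\to\infty$, the left side is asymptotic to $\lambda/(d+1)$ and the right side to $(2\pi\lambda)^{-1/2}$. The hypothesis therefore forces $z\le z_0$ for some $z_0=z_0(\varepsilon)$.

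By \eqref{eq:index} again, $\frac12\lambda d\alpha_1^2e^{-z}\le\frac\lambda{d+1}\P(\rho_2=2)\le1$. Hence $\alpha_1^2\le e^{z_0}/\lambda$. With \eqref{eq:y}, this gives $1-\alpha_1-\beta_1\ge e^{-\sqrt2}-\alpha_1\ge1/5$.

\emph{Step 2: closed branches are rare.} The \emph{cluster} of a non-blocking branch is what remains after all its blocking sub-branches are deleted. Call a branch \emph{closed} if it is non-blocking and its cluster is finite. Equivalently, each of its children is either blocking, or closed and not resonant.

A resonant branch $a\to b$ is almost surely closed. To see this, condition on $b$ receiving a second resonant branch. This is an independent event, and it has positive probability if resonant branches of this type do. Then the component of $a$ in $S$ is finite, and each of its boundary nodes starts a blocking branch.

Let $\gamma$ be the probability that a vertex branch is closed. Let $\gamma_t$ be the probability that it is closed with a cluster of height less than $2t$. Then $\gamma_0=0$ and $\gamma_t\uparrow\gamma$. Consider a block branch with no resonant child, whose first child is non-blocking and has a cluster of height at least $2t$. A block branch has this form with probability at least $e^{-z_0}(1-\alpha_1-\beta_1-\gamma_t)$. A branch counted by $\gamma_{t+1}$ has no such child. So
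\[
\gamma_{t+1}\le\exp\big(-\lambda e^{-z_0}(1/5-\gamma_t)\big).
\]
For large $\lambda$, induction gives $\gamma_t\le1/10$ for all $t$. Hence $\gamma\le\exp(-\lambda e^{-z_0}/10)$.

\emph{Step 3: contraction.} A resonant solution on a block branch is nonzero at the top of some child. That child is non-blocking, and hence closed. So $\alpha_2\le d\gamma$ and $\beta_1\le\lambda d\gamma$.

Let $\delta_i$ be the probability that a branch of type $i$ is closed and infinite, and let $\delta=\max\{\delta_1,\delta_2\}$. By Lemma \ref{l:two}, $\alpha_i\le\delta$. So $\beta_1\le\lambda\delta$ and $\beta_2\le d\delta$. An infinite closed branch has an infinite child, which is blocking or closed. The Mecke formula and a union bound give
\begin{align*}
\delta_1&\le\lambda(\beta_2+\delta_2)\gamma\le\lambda(d+1)\gamma\,\delta,\\
\delta_2&\le d(\beta_1+\delta_1)(\beta_1+\gamma)^{d-1}\le d(\lambda+1)(\lambda d+1)\gamma\,\delta .
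\end{align*}
Here $d=O(\lambda^{3/2})$, while $\gamma$ is exponentially small in $\lambda$. So $\delta=0$ for large $\lambda$. Then there are no resonant branches and $\partial S=\emptyset$, contrary to Lemma \ref{l:two}.
\end{proof}

\section{The continuous part}\label{sec:cont}

An \emph{invariant line ensemble} of a unimodular tree is a random family of disjoint bi-infinite paths that is jointly unimodular with the tree.

\begin{fact}[\cite{BSV}]\label{f:lines}
A unimodular random tree that has at least two ends with positive probability has an invariant line ensemble which contains the root with positive probability.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
The tree $\T$, rooted at a typical node, is unimodular. Since $\lambda d>1$, Fact \ref{f:lines} gives a line ensemble $L$ in $\T$. Vertices and blocks alternate along each line, so $\P(o\in L)>0$.

Fix $x\in\R$. A component of $S$ that meets a line does so in a finite interval, which is flanked by two nodes of $\partial S\cap L$. Each such node flanks at most two intervals. So the components that meet $L$ have density at most $\dens(\partial S\cap L)$. Let $\mathcal C'$ be the set of the other components. Proposition \ref{p:structure}(iii) gives
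\[
\mu_{d,\lambda}(\{x\})\le\dens(\mathcal C')-\dens(\partial S\setminus L).
\]

Extend the functions $\psi_C$, $C\in\mathcal C'$, by zero to all nodes. Their restrictions to $V$ have disjoint supports, so they span a closed subspace of dimension $\dens(\mathcal C')$. Their combinations vanish on $L$ and satisfy \eqref{eq:node} outside $\partial S$. Impose \eqref{eq:node} at the nodes of $\partial S\setminus L$ as well, and call the resulting subspace $W_x$. By Fact \ref{f:dim}, $\dim W_x\ge\mu_{d,\lambda}(\{x\})$.

Every $\psi\in W_x$ satisfies $A'\psi=x\psi$ pointwise on $V\setminus L$, where
\[
(A'\psi)(v)=\sum_{e\ni v,\ e\notin L}\ \sum_{v'\in e\setminus L}\psi(v')-(\deg v)\,\psi(v).
\]
The operator $A'$ has finite rows and does not depend on $x$. For distinct $x_1,\dots,x_{j+1}$, the closure of $W_{x_1}+\dots+W_{x_j}$ is therefore annihilated pointwise by $\prod_{i\le j}(A'-x_i)$. So it meets $W_{x_{j+1}}$ only in $0$. All these spaces lie in $\ell^2(V\setminus L)$, and Fact \ref{f:dim} yields
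\[
\sum_x\mu_{d,\lambda}(\{x\})\le\sum_x\dim W_x\le1-\P(o\in L)<1 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{ATV} M. Ab\'ert, A. Thom and B. Vir\'ag, \emph{Benjamini--Schramm convergence and pointwise convergence of the spectral measure}, preprint, 2013.

\bibitem{AKS} K. Adhikari, Kiran Kumar A.S. and K. Saha, \emph{On the spectrum of random simplicial complexes in thermodynamic regime}, arXiv:2301.09062.

\bibitem{AP} K. Adhikari and S. Parui, \emph{Spectrum and local weak convergence of sparse random uniform hypergraphs}, arXiv:2509.05102.

\bibitem{AL} D. Aldous and R. Lyons, \emph{Processes on unimodular random networks}, Electron. J. Probab. \textbf{12} (2007), 1454--1508.

\bibitem{Ao} K. Aomoto, \emph{Point spectrum on a quasihomogeneous tree}, Pacific J. Math. \textbf{147} (1991), 231--242.

\bibitem{BGM} J. Banks, J. Garza-Vargas and S. Mukherjee, \emph{Point spectrum of periodic operators on universal covering trees}, Int. Math. Res. Not. (2022), no.~22, 17713--17744.

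\bibitem{B} C. Bordenave, \emph{Spectrum of random graphs}, lecture notes, 2016; in Advanced Topics in Random Matrices, Panor. Synth\`eses 53, Soc. Math. France, 2017.

\bibitem{BL} C. Bordenave and M. Lelarge, \emph{Resolvent of large random graphs}, Random Structures Algorithms \textbf{37} (2010), 332--352.

\bibitem{BSV} C. Bordenave, A. Sen and B. Vir\'ag, \emph{Mean quantum percolation}, J. Eur. Math. Soc. \textbf{19} (2017), 3679--3707.

\bibitem{CC} G. J. Clark and J. Cooper, \emph{On the adjacency spectra of hypertrees}, arXiv:1711.01466.

\bibitem{D} M. Doob, \emph{An interrelation between line graphs, eigenvalues, and matroids}, J. Combin. Theory Ser. B \textbf{15} (1973), 40--50.

\bibitem{KSV} O. Khorunzhy, M. Shcherbina and V. Vengerovsky, \emph{Eigenvalue distribution of large weighted random graphs}, J. Math. Phys. \textbf{45} (2004), 1648--1672.

\bibitem{S1} J. Salez, \emph{Every totally real algebraic integer is a tree eigenvalue}, J. Combin. Theory Ser. B \textbf{111} (2015), 249--256.

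\bibitem{S2} J. Salez, \emph{Spectral atoms of unimodular random trees}, J. Eur. Math. Soc. \textbf{22} (2020), 345--363; arXiv:1609.09374.

\end{thebibliography}

\end{document}
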